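# When the Central Limit Theorem Suffices for Sequential Testing: Calibrated Confidence Sequences for Stationary Observations Without Mixing Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

Asymptotic confidence sequences are meant to be the sequential counterpart of the Wald interval, but their theory relies on almost-sure approximations or maximal inequalities that the Wald interval does not need. We ask when the ordinary central limit theorem is enough. Suppose the observations are stationary and the estimator is asymptotically linear and $\sqrt n$-normal, with unknown positive variance. We assume no moments, no mixing rate and no invariance principle. There are three regimes.

For $\beta$-mixing observations, we construct a test whose probability of ever rejecting the truth tends to exactly $\alpha$ as the burn-in grows. With probability tending to one, it rejects an effect $\mu\to0$ in time of order $\mu^{-2}\log\log(1/|\mu|)$, as for independent normal data. For strongly mixing observations, the same calibration is possible with time $\mu^{-2}\log^\delta(1/|\mu|)$ for any fixed $\delta>0$. No bound of order $\mu^{-2}\log^{o(1)}(1/|\mu|)$ holds over this class, even for tests that know the law of the noise. For ergodic observations, every sequence of tests with power one against finitely dependent alternatives has type-I error one under some process that satisfies Donsker's theorem.

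## 1 Introduction

An analyst who watches an experiment or a simulation as it runs needs intervals that cover the truth at all times simultaneously. At a fixed sample size there is a general recipe: prove a central limit theorem (CLT) for the estimator and report the Wald interval. Asymptotic sequential inference aims to be just as general.

Robbins and Siegmund [1970] showed that Brownian boundaries remain asymptotically calibrated for independent, identically distributed (iid) data when monitoring starts late. Waudby-Smith et al. [2024] built a theory of asymptotic confidence sequences on strong invariance principles. Bibaut et al. [2022] set the two goals that we adopt: the probability of ever rejecting a true hypothesis should tend to $\alpha$ as the burn-in $t_0$ grows, and false hypotheses should be rejected nearly as fast as with Gaussian data. They studied both for their universal sequential probability ratio test (uSPRT), using a martingale strong invariance principle.

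For dependent data and general estimators, these arguments need more than a CLT. They require almost-sure control of the partial sums and of the estimator's remainder. This raises a basic question: **is a calibrated sequential test available whenever the Wald interval is?**

We answer it for stationary observations and asymptotically linear, $\sqrt n$-normal estimators. The answer depends on the type of mixing, and no rate of mixing enters.

1. **$\beta$-mixing.** Algorithm 1 is asymptotically calibrated. Its rejection time matches the Gaussian benchmarks $2\sigma^2\mu^{-2}\log(1/\alpha)$ and $2\sigma^2\mu^{-2}\log\log(1/|\mu|)$ in their respective regimes. The match is up to a factor arbitrarily close to one, with $\sigma$ estimated during the burn-in (Theorems 1 and 2).
2. **Strong mixing.** The algorithm is still calibrated if $\log\log(1/|\mu|)$ is replaced by $\log^\delta(1/|\mu|)$, for any fixed $\delta>0$. No test can replace $\delta$ by $o(1)$ throughout this class (Theorem 3).
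3. **Ergodicity.** No sequence of tests is both asymptotically valid and of power one throughout this class. This remains true if all moments are finite and the functional CLT holds (Theorem 4).

A new procedure is needed even in the first regime. We give a bounded function of an ergodic Markov chain that satisfies Donsker's theorem, on which every boundary of order $\sqrt{t\log t}$ for the running sum is crossed almost surely. This includes the uSPRT boundary.

Two ideas drive the positive results. The usual blocking argument pays a mixing error at each of infinitely many time scales, and so needs a mixing rate. We instead put the errors of all scales into one stationary exceptional set, and pay for it once through the maximal ergodic inequality. Under $\beta$-mixing this set comes directly from the definition. Under strong mixing we obtain it from Grothendieck's theorem, which shows that the past and the future have small maximal correlation outside a small event.

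Our guarantees are pointwise in the data distribution, and our rejection-time bounds hold in probability rather than in expectation. Because we assume stationarity, our results do not contain the martingale results of Bibaut et al. [2022].

Below, $\hat\theta(s,t]$ is the estimator computed from observations $s+1,\dots,t$. The variable $G$ is standard normal, with distribution function $\Phi$.

> **Algorithm 1** (Sliding-window confidence sequence)
>
> **Input:** level $\alpha\in(0,1)$, burn-in $t_0\in\mathbb N$, tolerance $\varepsilon\in(0,1)$, exponent $\delta\in[0,1]$.
>
> 1. Let $\psi(x)=c\tanh(x/c)$ and $p(y)=E\psi(G+y)$, with $c$ so large that $p(1)^2\ge1/(1+\varepsilon)$.
> 2. For $i\ge0$ set
> $$x_i=\log\tfrac2\alpha+\log(1+\tfrac1\varepsilon)+(1+\varepsilon)\log(i+1)+(i+1)^\delta-1,\qquad k_i=1+\lceil2(1+\varepsilon)x_i\rceil,$$
> $$t_i=t_0(1+\varepsilon)^i,\qquad \ell_i=\lfloor t_i/k_i\rfloor,\qquad N_i=(k_i-1)\ell_i,\qquad y_i=1-a/k_i,$$
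> where $a$ is the constant in Proposition 1.
> 3. With $\ell=\lfloor\sqrt{t_0}\rfloor$, compute the interquartile range of $\sqrt\ell\,\hat\theta(s,s+\ell]$, $0\le s\le t_0-\ell$, and divide it by $2\Phi^{-1}(3/4)$. Let $\hat\sigma$ be the larger of this number and $1/t_0$.
> 4. At time $\lceil t_i\rceil$, let $\bar\theta_i$ be the unique root of
> $$\sum_{s=0}^{N_i-1}\psi\big(\sqrt{\ell_i}\,\{\hat\theta(s,s+\ell_i]-\bar\theta_i\}/\hat\sigma\big)=0.$$
> 5. For $t_i\le t<t_{i+1}$ report $C_t=[\bar\theta_i\pm y_i\hat\sigma/\sqrt{\ell_i}]$. Reject a hypothesized value the first time it lies outside $C_t$.

**Structure of the paper.** Section 2 gives the setting. Section 3 calibrates the algorithm on a Brownian path. Sections 4 and 5 state the two inequalities that replace a strong invariance principle, and Section 6 combines them into guarantees. Section 7 gives the lower bounds. Section 8 discusses related work and Section 9 concludes. Proofs are in Appendix A.

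## 2 Setup

Let $Z=(Z_t)_{t\in\mathbb Z}$ be a strictly stationary sequence in a Polish space. We observe $Z_1,Z_2,\dots$ and write $\mathcal F(s,t]=\sigma(Z_{s+1},\dots,Z_t)$. For a function $f$ of $Z$, let $f^{(s)}$ be the same function of $(Z_{s+t})_t$, and put
$$A_Nf=\frac1N\sum_{s=0}^{N-1}f^{(s)}.$$

The strong mixing and $\beta$-mixing coefficients are
$$\alpha_{\rm mix}(n)=\sup_{A,B}|P(A\cap B)-P(A)P(B)|,\qquad \beta_{\rm mix}(n)=E\sup_B\big|P(B\mid\mathcal F(-\infty,0])-P(B)\big|,$$
where $A\in\mathcal F(-\infty,0]$ and $B\in\mathcal F(n,\infty)$. Let $\rho_{\rm mix}(n)$ be the maximal correlation between these two $\sigma$-fields. Both $\beta_{\rm mix}$ and $\rho_{\rm mix}$ dominate $\alpha_{\rm mix}$. Each type of mixing means only that the corresponding coefficient tends to zero.

We are given real estimators $\hat\theta_n$ of a parameter $\theta$, and set $\hat\theta(s,t]=\hat\theta_{t-s}(Z_{s+1},\dots,Z_t)$.

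**Assumption 1.** There are a real function $X_0$ of $Z$ and a number $\sigma\in(0,\infty)$ such that, with $X_t=X_0^{(t)}$ and $S_n=X_1+\dots+X_n$,
$$\hat\theta(0,n]-\theta=S_n/n+o_P(n^{-1/2}),\qquad S_n/\sqrt n\rightsquigarrow\mathcal N(0,\sigma^2).$$

The algorithm knows neither $X_0$ nor $\sigma$. Throughout, $t_0$ is large enough that $t_i/k_i\ge1+1/\varepsilon$ for all $i$. This is possible because $k_i$ grows at most linearly.

**Example 1** (Sample mean). For the sample mean, Assumption 1 is just the CLT. Even under $\beta$-mixing, it does not imply the functional CLT [Giraudo and Volný, 2014].

**Example 2** (Estimating equations). Quantiles, regression coefficients and estimators with fitted nuisances are covered whenever their usual fixed-$n$ expansion and CLT hold. The remainder need only vanish in probability.

**Example 3** (Markov chains). A stationary, aperiodic, positive Harris chain is $\beta$-mixing [Bradley, 2005]. Our results apply to any average of such a chain that obeys a nondegenerate CLT, with no drift condition. The chain may be started anywhere (Remark 1).

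## 3 The Ideal: Sliding Windows on a Brownian Path

Let $W$ be a standard Wiener process, $u_i=(1+\varepsilon)^i$ and $h_i=u_i/k_i$. The Brownian version of step 4 uses
$$\tilde\Psi_i(v)=\frac1{u_i-h_i}\int_0^{u_i-h_i}\psi\Big(\frac{W(u+h_i)-W(u)}{\sqrt{h_i}}-v\Big)du.$$
Let $\tilde R_i$ be the unique zero of $\tilde\Psi_i$.

**Proposition 1** (Calibration constant). *There is $a\in[0,k_0)$ such that*
$$P\big(|\tilde R_i|>1-a/k_i\text{ for some }i\ge0\big)=\alpha.$$

The constant $a$ depends only on $\alpha,\varepsilon,\delta$ and $c$. The CLT and mixing transfer any fixed number of updates from $W$ to the data. The difficulty lies in the infinitely many later updates, where the running sum itself can fail.

**Proposition 2** (Failure of the running sum). *There is a centered, bounded function $X_t$ of a stationary, irreducible, aperiodic, countable-state Markov chain that satisfies Donsker's theorem with $\sigma=1$, and for which*
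$$\limsup_{t\to\infty}\frac{S_t}{\sqrt{t\log t}}=\infty\quad\text{almost surely.}$$

Applied to this sequence, the uSPRT rejects with probability one for every burn-in. The sequence is not a martingale difference sequence, so it lies outside the hypotheses of Bibaut et al. [2022].

## 4 Going Dependent: $\beta$-Mixing Without a Rate

The next inequality controls countably many sliding averages at once. The mixing coefficient appears only once, outside the sum.

**Proposition 3.** *Let $n\ge0$ and $b,\gamma>0$. For each $i$ in a countable set, let $\ell_i,N_i\ge1$ be integers, let $z_i>0$, and let $F_i$ be $\mathcal F(0,\ell_i]$-measurable with $|F_i|\le b$. With probability at least $1-\beta_{\rm mix}(n)/\gamma-\sum_ie^{-z_i}$,*
$$A_{N_i}F_i\le\log Ee^{F_i}+e^{2b}\gamma+\frac{(\ell_i+n)z_i}{N_i}\qquad\text{for all }i.$$

We apply this to bounded functions of the window estimates, so the CLT alone determines the limit of $Ee^{F_i}$. Summability requires $N_i/\ell_i$ to grow like $\log i$. This produces the iterated logarithm in the width.

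## 5 Going to Strong Mixing: Small Correlation Off a Small Set

Under strong mixing, the conditional law of the future can be singular with respect to its marginal law. Proposition 3 then says nothing. We use the following substitute.

**Lemma 1.** *Let $\omega>0$ satisfy $\omega\ge\alpha_{\rm mix}(n)$. There are events $\Gamma_L^-\in\mathcal F(-L,0]$ and $\Gamma_L^+\in\mathcal F(n,n+L]$, $L\ge1$, such that*
$$P\Big(\bigcap_L(\Gamma_L^-\cap\Gamma_L^+)\Big)\ge1-2\sqrt\omega.$$
*Moreover, for bounded nonnegative $f$ and $g$, measurable with respect to $\mathcal F(-L,0]$ and $\mathcal F(n,n+L]$ respectively,*
$$E\big[fg\,\mathbf 1_{\Gamma_L^-\cap\Gamma_L^+}\big]\le Ef\,Eg+8\sqrt\omega\,\|f\|_2\|g\|_2.$$

Applying the lemma at the nodes of a binary tree of windows gives polynomial concentration of every order.

**Proposition 4.** *For $\gamma\in(0,1)$ and $q\ge1$ there is a constant $C=C(\gamma,q)$ with the following property. Let $n\ge1$. For each $i$ in a countable set, let $\ell_i\ge n$ and $N_i\ge1$ be integers, and let $f_i$ be $\mathcal F(0,\ell_i]$-measurable with values in $[0,1]$. Then*
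$$P\big(A_{N_i}f_i>Ef_i+\gamma\text{ for some }i\big)\le C\sqrt{\alpha_{\rm mix}(n)}+C\sum_i(\ell_i/N_i)^q.$$

Summability now requires $N_i/\ell_i$ to grow like a small power of $i$. Theorem 3 shows that this loss is unavoidable.

## 6 Putting It Together: Guarantees from the Central Limit Theorem

### 6.1 Controlling Type-I Error

**Theorem 1** (Type-I error). *Suppose Assumption 1 holds, and fix $\alpha,\varepsilon,\delta$. Suppose that either $\beta_{\rm mix}(n)\to0$, or $\alpha_{\rm mix}(n)\to0$ and $\delta>0$. Then*
$$\lim_{t_0\to\infty}P\big(\theta\notin C_t\text{ for some }t\ge t_0\big)=\alpha.$$

### 6.2 Controlling Width and Rejection Time

Let $w_t$ be the half-width of $C_t$. Let $\tau_\mu=\inf\{t\ge t_0:\theta-\mu\notin C_t\}$ be the time needed to reject a value at distance $|\mu|$ from the truth.

**Theorem 2** (Width and rejection time). *For a constant $C_\varepsilon$ and all $t\ge t_0$,*
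$$w_t^2\le\frac{2(1+\varepsilon)^4\hat\sigma^2}{t}\Big\{\log\frac1\alpha+\log\log\frac{et}{t_0}+C_\varepsilon\log^\delta\frac{et}{t_0}\Big\}.\tag{1}$$
*Suppose Assumption 1 holds and $\alpha_{\rm mix}(n)\to0$. Then $\hat\sigma\to\sigma$ in probability as $t_0\to\infty$, and the following bounds hold with probability tending to one.*

*(a) If $\alpha,t_0$ are fixed and $\mu\to0$, then for a constant $C'_\varepsilon$,*
$$\tau_\mu\le\begin{cases}2(1+\varepsilon)^5\hat\sigma^2\mu^{-2}\log\log(1/|\mu|),&\delta=0,\\ C'_\varepsilon\,\hat\sigma^2\mu^{-2}\log^\delta(1/|\mu|),&\delta>0.\end{cases}$$

*(b) If $t_0\to\infty$ and $\alpha\to0$, with $t_0\mu^2\le1$ and $\log\{1/(t_0\mu^2)\}=o(\log(1/\alpha))$, then*
$$\tau_\mu\le2(1+\varepsilon)^5\sigma^2\mu^{-2}\log(1/\alpha).$$

For iid normal data, Wald [1945] gives the lower bound $2\sigma^2\mu^{-2}\log(1/\alpha)$ on the expected rejection time. Farrell [1964] shows that, at fixed $\alpha$, this expectation cannot be $o(\mu^{-2}\log\log(1/|\mu|))$.

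Theorem 1 is stated for fixed $\alpha$. By a diagonal argument, the ratio of the type-I error to $\alpha$ also tends to one when $\alpha\to0$ slowly enough, at a speed that depends on the data distribution.

**Remark 1.** Both theorems hold if the observed sequence agrees with such a stationary sequence after an almost surely finite time. By coupling, this covers an aperiodic positive Harris chain with any initial law.

## 7 Limits on Every Sequential Test

We now test $\mu=0$ from observations $X_t+\mu$. Call $X$ a *Donsker noise* if it is stationary and centered, has finite moments of all orders, and its rescaled partial-sum process converges weakly to a standard Wiener process. The sample mean then satisfies Assumption 1. A test is any stopping time $\tau$, possibly randomized, and $\tau(X+\mu)$ is its value on the data $X+\mu$.

**Theorem 3** (Strong mixing costs a power of the logarithm). *Let $T$ be a positive function with $T(\mu)\le\mu^{-2}\{\log(1/\mu)\}^{o(1)}$ as $\mu\downarrow0$. There is a Donsker noise $X$ with $\rho_{\rm mix}(n)\to0$ and $\operatorname{Var}(S_n)/n\to1$ such that every test satisfies*
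$$P\big(\tau(X)<\infty\big)\ \ge\ \liminf_{\mu\downarrow0}P\big(\tau(X+\mu)\le T(\mu)\big).$$

The noise does not depend on the test, so knowing its law does not help. A level-$\alpha$ test has limiting power at most $\alpha$ by time $T(\mu)$ along some sequence $\mu\downarrow0$. Together with Theorems 1 and 2, this separates strong mixing from $\beta$-mixing.

**Theorem 4** (Ergodicity is not enough). *Let $\tau_1,\tau_2,\dots$ be tests such that $\tau_m(X'+\mu)<\infty$ almost surely for every $m$, every $\mu>0$ and every finitely dependent Donsker noise $X'$. There is a Donsker noise $X$ such that*
$$P\big(\tau_m(X)<\infty\big)=1\qquad\text{for every }m.$$
*The noise $X$ is a stationary function of an iid sequence, and is therefore ergodic.*

The index $m$ may be the burn-in. No choice of burn-in, boundary or statistic avoids this conclusion.

## 8 Related Literature

Asymptotic calibration with a delayed start goes back to Robbins and Siegmund [1970]. Waudby-Smith et al. [2024] and Bibaut et al. [2022] obtain it from strong approximations, and Waudby-Smith et al. [2023] make it uniform over classes of iid laws. Gnettner and Kirch [2025] derive sharp confidence sequences from high-level limit assumptions. Ge and Liu [2026] treat dependent data by comparison with Brownian boundaries, under rate conditions.

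Strong approximations for dependent sequences come with quantitative hypotheses. For bounded strongly mixing variables, Rio [1995] assumes $\sum_n\alpha_{\rm mix}(n)<\infty$. Berkes et al. [2014] assume moments and decay of functional dependence. Theorem 1 needs no such rate once the CLT is known. By Proposition 2, it covers processes for which the usual strong approximation is false.

Several of our tools have precedents.

- Sliding windows and the scale estimate come from subsampling [Politis and Romano, 1994].
- Combining approximately normal block estimates through a bounded score is studied for independent data by Minsker [2019].
- Averaging over residue classes is due to Hoeffding [1963].
- Marton and Shields [1994] use the ergodic theorem to find many times at which a finite-alphabet $\beta$-mixing process nearly forgets its past. Proposition 3 is an exponential inequality built on that idea.
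- Dehling and Philipp [1982] use Grothendieck's inequality for covariances of strongly mixing vectors. Lemma 1 uses its factorization form.
- The moment recursion in Proposition 4 is modeled on the doubling argument of Ibragimov [1975].

On the negative side, Volný and Samek [2000] use coboundaries to separate the invariance principle from the law of the iterated logarithm, and Proposition 2 is an example of that kind. Building mixing counterexamples from independent layers is standard [Bradley, 2005]. Dembo and Peres [1994] and Nobel [2006] study which iid and ergodic hypotheses can be distinguished in the limit. Theorems 3 and 4 are lower bounds for arbitrary sequential tests within the class where Donsker's theorem holds.

## 9 Concluding Remarks

For stationary observations and asymptotically linear estimators, the CLT and qualitative mixing suffice for calibrated sequential inference. At a fixed sample size, a CLT yields the same Wald interval however the dependence is described. Open-ended monitoring distinguishes three cases. It costs an iterated logarithm under $\beta$-mixing and an arbitrarily small power of a logarithm under strong mixing. Over the ergodic class it cannot be done.

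Two questions remain open: whether the tolerance $\varepsilon$ can be removed without further assumptions, and what should replace stationarity for adaptively collected data.

## A Proofs

### A.1 Useful Results

The maximal ergodic inequality states that, for integrable $f\ge0$,
$$P\big(\sup_NA_Nf>\gamma\big)\le Ef/\gamma.\tag{2}$$

If $f$ is $\mathcal F(0,\ell]$-measurable with values in $[0,1]$, then
$$\operatorname{Var}(A_Nf)\le\ell/N+\alpha_{\rm mix}(\ell).\tag{3}$$
Indeed, covariances at lags below $2\ell$ are at most $1/4$, and all others are at most $\alpha_{\rm mix}(\ell)$.

The score $\psi$ is odd, strictly increasing and 1-Lipschitz. Gaussian concentration therefore gives, for $y>0$,
$$\log E\exp\{p(y)\psi(G-y)\}\le-p(y)^2/2.\tag{4}$$

Since $\psi'$ decays exponentially,
$$\sup_{x\in\mathbb R,\,|v|\le1}|\psi(sx-v)-\psi(x-v)|\to0\quad\text{as }s\to1.\tag{5}$$

Write $U_\ell=\sqrt\ell\,(\hat\theta(0,\ell]-\theta)/\sigma$, and define
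$$\Psi_i(v)=\frac1{N_i}\sum_{s=0}^{N_i-1}\psi\Big(\frac\sigma{\hat\sigma}U_{\ell_i}^{(s)}-v\Big),\qquad R_i=\frac{\sqrt{\ell_i}(\bar\theta_i-\theta)}{\hat\sigma}.$$
Then $R_i$ is the zero of the decreasing function $\Psi_i$. The $i$th interval misses $\theta$ exactly when $|R_i|>y_i$.

**Lemma 2.** *Suppose Assumption 1 holds and $\alpha_{\rm mix}(n)\to0$.*

*(a) If $\ell\to\infty$ and $N/\ell\to\infty$, the empirical law of $U_\ell^{(0)},\dots,U_\ell^{(N-1)}$ converges weakly in probability to $\mathcal N(0,1)$. In particular, $\hat\sigma\to\sigma$ in probability.*

*(b) If $s_j/m\to u_j\ge0$ for $j=1,\dots,J$, then $(S_{s_j}/(\sigma\sqrt m))_j\rightsquigarrow(W(u_j))_j$ as $m\to\infty$.*

*Proof.* For (a), apply (3) to $\mathbf 1\{U_\ell\le x\}$ for each $x$.

For (b), tightness of $S_n/\sqrt n$ and stationarity show that any sum of $o(m)$ consecutive terms is $o_P(\sqrt m)$. We may therefore assume that the $u_j$ are distinct and positive, and separate the successive increments by gaps of length $\lfloor\sqrt m\rfloor$. Each increment has the required normal limit. Up to $o_P(\sqrt m)$, it is a function of the estimator on its own block. The joint distribution function of these block estimators is within $J\alpha_{\rm mix}(\lfloor\sqrt m\rfloor)$ of the product of its marginals. ∎

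### A.2 Proofs of the Results of Section 3

*Proof of Proposition 1.* The variable $(k_i-1)\tilde\Psi_i(y)$ is an average, over offsets in $[0,h_i]$, of sums of $k_i-1$ independent copies of $\psi(G-y)$. Jensen's inequality, Markov's inequality, (4) and symmetry give
$$P(|\tilde R_i|>y)\le2\exp\{-(k_i-1)p(y)^2/2\}\le2\exp\{-x_i\,p(y)^2/p(1)^2\}.\tag{6}$$
Since $\sum_i(i+1)^{-1-\varepsilon}\le1+1/\varepsilon$, the crossing probability is at most $\alpha$ at $a=0$.

On $[0,u_i]$, write $W$ as a Brownian bridge plus an independent Gaussian multiple of $u$. Adding $\lambda u$ to $W(u)$ adds $\lambda\sqrt{h_i}$ to $\tilde R_i$. Hence $\tilde R_i$ has a continuous law. In particular, the crossing probability is one at $a=k_0$.

The bound (6) is summable for some $y<1$, and $1-a/k_i\to1$ uniformly in $a\in[0,k_0]$. So the probability of a crossing with $i\le I$, which is continuous in $a$, converges uniformly as $I\to\infty$. The intermediate value theorem completes the proof. ∎

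*Proof of Proposition 2.* Take iid nonnegative integer heights $h$ with $P(h=0)>0$ and $P(h>x)=1/(x^2\log\log x)$ for large integers $x$. Concatenate the excursions $(0,1,\dots,h,\dots,1,0)$, and let $g_t$ be the stationary version of the resulting path. It exists because $Eh<\infty$. The current height and the position within the excursion form an irreducible, aperiodic, positive recurrent chain.

Adjoin independent random signs $\zeta_t$ and put $X_t=\zeta_t+g_t-g_{t-1}$. Then $|X_t|\le2$ and $S_t=\sum_{s\le t}\zeta_s+g_t-g_0$. Since $nP(h>\gamma\sqrt n)\to0$ for each $\gamma>0$, we have $\max_{t\le n}g_t=o_P(\sqrt n)$. This gives Donsker's theorem.

For every $C$, the series $\sum_jP(h>C\sqrt{j\log j})$ diverges. So the $j$th height exceeds $C\sqrt{j\log j}$ infinitely often. The $j$th peak occurs at time $O(j)$ almost surely, and the sum of the signs is $o(\sqrt{t\log t})$. ∎

### A.3 Proof of Proposition 3

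Let $D$ be the total variation distance between the conditional law of $(Z_t)_{t\ge1}$ given $\mathcal F(-\infty,-n]$ and its marginal law. Then $ED=\beta_{\rm mix}(n)$, and $D$ does not depend on $i$.

Fix $i$ and drop the index. We have
$$E\big[e^F\mid\mathcal F(-\infty,-n]\big]\le Ee^F+e^bD\le Ee^F\exp(e^{2b}D).$$
Thus $H=F-\log Ee^F-e^{2b}D$ is $\mathcal F(-\infty,\ell]$-measurable and satisfies $E[e^H\mid\mathcal F(-\infty,-n]]\le1$.

Put $\Lambda=\ell+n$. Let $\Sigma_r$ be the sum of $H^{(s)}$ over $0\le s<N$ with $s\equiv r\pmod\Lambda$. Successive conditioning gives $Ee^{\Sigma_r}\le1$. By convexity,
$$E\exp\Big(\frac N\Lambda A_NH\Big)=E\exp\Big(\frac1\Lambda\sum_{r=0}^{\Lambda-1}\Sigma_r\Big)\le1.$$
So $A_NH\le\Lambda z/N$ except with probability $e^{-z}$.

Take a union bound over $i$. Finally, (2) gives $\sup_NA_ND\le\gamma$ except with probability $\beta_{\rm mix}(n)/\gamma$. ∎

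### A.4 Proofs of the Results of Section 5

*Proof of Lemma 1.* We use Grothendieck's theorem in its factorization form [Pisier, 2012]. If $\mathfrak b$ is a bounded bilinear form on real spaces $C(K_1)\times C(K_2)$, then there are positive normalized functionals $\varphi^-,\varphi^+$ with
$$|\mathfrak b(f,g)|\le2\|\mathfrak b\|\,\varphi^-(f^2)^{1/2}\varphi^+(g^2)^{1/2}.$$
Every $L^\infty$ space is a $C(K)$ algebra. Apply the theorem to the covariance form on $L^\infty(\mathcal F(-\infty,0])\times L^\infty(\mathcal F(n,\infty))$, whose norm is at most $4\omega$.

By the decomposition of Yosida and Hewitt [1952], each $\varphi^\pm$ is the sum of two parts. One is integration against a density $h^\pm\ge0$ with $Eh^\pm\le1$. The other is carried by events of arbitrarily small probability. Set $f$ and $g$ to zero on such events and let their probabilities tend to zero. The covariance converges, so
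$$|\operatorname{Cov}(f,g)|\le8\omega\,E[h^-f^2]^{1/2}E[h^+g^2]^{1/2}.\tag{7}$$

Let $h_L^-=E[h^-\mid\mathcal F(-L,0]]$ and $h_L^+=E[h^+\mid\mathcal F(n,n+L]]$. Put $\Gamma_L^\pm=\{h_L^\pm\le\omega^{-1/2}\}$. Both sequences are nonnegative martingales in $L$, so Doob's inequality gives the probability bound.

For $f$ as in the lemma,
$$E[h^-f^2\mathbf 1_{\Gamma_L^-}]=E[h_L^-f^2\mathbf 1_{\Gamma_L^-}]\le\omega^{-1/2}Ef^2,$$
and likewise for $g$. Now apply (7) to $f\mathbf 1_{\Gamma_L^-}$ and $g\mathbf 1_{\Gamma_L^+}$. ∎

*Proof of Proposition 4.* It suffices to prove the result with $10\gamma$ in place of $\gamma$. Set $r=2q+6$ and $c_r=2^rr^{r/2}$. Choose $\eta>0$ with $c_r(\eta/\gamma+8\sqrt\eta)\le1$.

By enlarging $C$, we may assume that $\alpha_{\rm mix}(n)<\gamma^2\eta/2$. We may also assume that every $\ell_i/N_i$ is below any prescribed constant depending on $\gamma$ and $q$. Fix $\omega\in(\alpha_{\rm mix}(n),\gamma^2\eta/2]$. Let $\mathcal E$ be the complement of the intersection in Lemma 1. By (2),
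$$\sup_NA_N\mathbf 1_{\mathcal E}\le\gamma^2\tag{8}$$
except with probability $2\sqrt\omega/\gamma^2$. This event is the same for all $i$.

**Step 1: a tree for a rare event.** Let $B\in\mathcal F(0,\ell]$, where $\ell\ge n$ and $P(B)\le\eta$. Put $\Lambda=\ell+n$, and choose $d\ge1$ with $2^d\Lambda\le\gamma N<2^{d+1}\Lambda$.

Form the complete binary tree whose leaves are the windows $(j\Lambda,j\Lambda+\ell]$, $0\le j<2^d$. The window of a node is the smallest interval containing its leaves. The two children of an internal node $v$ have windows $(s_v-L,s_v]$ and $(s_v+n,s_v+n+L]$, for some $L$ and some $0\le s_v\le N$. We use three terms.

- A leaf is *marked* if the corresponding shift of $B$ occurs.
- A node is *dense* if more than a fraction $\gamma$ of its leaves are marked.
- An internal node $v$ is *good* if the shift of $\Gamma_L^-\cap\Gamma_L^+$ by $s_v$ occurs, and *bad* otherwise.

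Set $M_v=0$ at nodes that are not dense, and $M_v=1$ at marked leaves. At a dense internal node whose children have values $M'$ and $M''$, set
$$M_v=\begin{cases}M'+M'',&v\text{ good},\\ (M'+M'')/2,&v\text{ bad}.\end{cases}$$
Then $M_v$ is bounded and measurable with respect to the window of $v$. Its moment $m_h=EM_v^r$ depends only on the height $h$ of $v$.

**Step 2: the moment recursion.** For $x,y\ge0$,
$$(x+y)^r\le3(x^r+y^r)+c_r(xy)^{r/2}.$$
To see this, take $y\le x$ and treat the cases $y\le x/r$ and $y>x/r$ separately.

By Markov's inequality, a node is dense with probability at most $\eta/\gamma$. Cauchy–Schwarz then gives $(EM_v^{r/2})^2\le(\eta/\gamma)m_h$. For children of height $h$, Lemma 1 yields
$$E\big[(M'M'')^{r/2};\,v\text{ good}\big]\le(\eta/\gamma+8\sqrt\omega)m_h\le m_h/c_r.$$
The good case therefore contributes at most $7m_h$ to $m_{h+1}$. The bad case contributes at most $m_h$, by convexity. Hence the value $M$ at the root satisfies
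$$EM^r\le8^d.\tag{9}$$

**Step 3: many marked leaves force a large value.** Let $Y$ be the fraction of marked leaves. Let $Q$ be the fraction of the $d2^d$ pairs (leaf, internal ancestor) in which the ancestor is bad.

Say that a marked leaf *survives* if all its ancestors are dense. Every other marked leaf lies under a maximal non-dense node, and these nodes have disjoint sets of leaves. So at least $(Y-\gamma)2^d$ leaves survive. Also,
$$M=\sum_{\text{surviving leaves}}2^{-\#\{\text{bad ancestors}\}}.$$

Suppose $Y>2\gamma$ and $Q\le\gamma/2$. Then at least $\gamma2^d$ leaves survive, and they have on average at most $d/2$ bad ancestors. Jensen's inequality gives $M\ge\gamma2^{d/2}$. In all cases, therefore,
$$Y\le2\gamma+2Q/\gamma+\big(M/(\gamma2^{d/2})\big)^r.\tag{10}$$

**Step 4: averaging over shifts.** Since $2^d\Lambda\le\gamma N$, we have $A_N\mathbf 1_B\le A_NY+\gamma$. The variable $Q$ is at most a fixed convex combination of the indicators $\mathbf 1_{\mathcal E}^{(s_v)}$. On (8), this gives $A_NQ\le2A_{2N}\mathbf 1_{\mathcal E}\le2\gamma^2$.

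By (9) and Markov's inequality, the average over shifts of the last term in (10) exceeds $\gamma$ with probability at most
$$\gamma^{-r-1}8^d2^{-rd/2}=\gamma^{-r-1}2^{-qd}\le C(\ell/N)^q.$$
Outside this event, and on (8), we obtain $A_N\mathbf 1_B\le8\gamma$.

**Step 5: general functions.** Fix an integer $K\ge2/(\gamma^2\eta)$, and let $B_i=\{A_{K\ell_i}f_i>Ef_i+\gamma\}$. This event lies in $\mathcal F(0,(K+1)\ell_i]$. By (3) and Chebyshev's inequality, $P(B_i)\le\eta$. Moreover,
$$A_{N_i}f_i\le A_{N_i}(A_{K\ell_i}f_i)+K\ell_i/N_i\le Ef_i+2\gamma+A_{N_i}\mathbf 1_{B_i}.$$
Apply Step 4 to each $B_i$, sum the failure probabilities, and let $\omega\downarrow\alpha_{\rm mix}(n)$. ∎

### A.5 Proofs of the Results of Section 6

*Proof of Theorem 1.* By Lemma 2(a) and (5),
$$\sup_i\sup_{|v|\le1}\big|\Psi_i(v)-A_{N_i}\psi(U_{\ell_i}-v)\big|\to0\quad\text{in probability.}\tag{11}$$

**Early updates.** Fix $I$. Write each average $A_{N_i}\psi(U_{\ell_i}\mp y_i)$, $i\le I$, as an integral over $u\in[0,1)$ of its term with $s=\lfloor uN_i\rfloor$. A mixed moment of these averages is then an integral of expectations of bounded continuous functions of finitely many window estimates.

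By Assumption 1, Lemma 2(b) and dominated convergence, each such moment tends to the corresponding moment of $(\tilde\Psi_i(\pm y_i))_{i\le I}$. The variables are bounded, so they converge jointly in law. Since $\tilde R_i$ has no atoms, (11) gives
$$P\big(|R_i|>y_i\text{ for some }i\le I\big)\to P\big(|\tilde R_i|>y_i\text{ for some }i\le I\big).$$
The right side increases to $\alpha$ as $I\to\infty$. Since $y_i\to1$, it remains to find $y\in(0,1)$ with
$$\lim_{I\to\infty}\limsup_{t_0\to\infty}P\big(|R_i|>y\text{ for some }i>I\big)=0.\tag{12}$$

We treat $R_i>y$; the other sign is symmetric. Fix $\gamma>0$. By (11), outside an event of vanishing probability, $R_i>y$ implies
$$A_{N_i}\psi(U_{\ell_i}-y)>-\gamma.\tag{13}$$
Note that $\ell_*=\min_i\ell_i\to\infty$ as $t_0\to\infty$. Put $n=\lfloor\sqrt{\ell_*}\rfloor$.

**Late updates under $\beta$-mixing.** Choose $\kappa\in(1/(1+\varepsilon),1)$, and then $y<1$ with $p(y)^2>\kappa p(1)^2$. Apply Proposition 3 to the indices $i>I$, with $F_i=p(y)\psi(U_{\ell_i}-y)$, $b=c$ and $z_i=\kappa x_i$.

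For large $t_0$, the CLT and (4) give $\log Ee^{F_i}\le-p(y)^2/2+\gamma$ for all $i$. Also,
$$\frac{(\ell_i+n)z_i}{N_i}\le\frac{(1+\gamma)\kappa x_i}{k_i-1}\le\frac{(1+\gamma)\kappa p(1)^2}2.$$
For small enough $\gamma$, the resulting upper bound on $A_{N_i}F_i$ is below $-p(y)\gamma$, which contradicts (13). The exceptional probability is at most $\beta_{\rm mix}(n)/\gamma+\sum_{i>I}e^{-\kappa x_i}$. The series converges because $\kappa(1+\varepsilon)>1$. This proves (12).

**Late updates under strong mixing.** Take $y=1/2$ and $\gamma=p(1/2)/3$. For large $t_0$, $E\psi(U_{\ell_i}-y)\le-2\gamma$ for all $i$. Put $f_i=\{c+\psi(U_{\ell_i}-y)\}/(2c)$. Then (13) implies $A_{N_i}f_i>Ef_i+\gamma/(2c)$.

We have $\ell_i/N_i\le(i+1)^{-\delta}$. Proposition 4 with $q=2/\delta$ bounds the exceptional probability by $C\sqrt{\alpha_{\rm mix}(n)}+C\sum_{i>I}(i+1)^{-2}$. This proves (12). ∎

*Proof of Theorem 2.* For $t_i\le t<t_{i+1}$,
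$$w_t^2\le\frac{\hat\sigma^2}{\ell_i}\le\frac{(1+\varepsilon)^2\hat\sigma^2k_i}t,\qquad k_i\le2(1+\varepsilon)(x_i+1),\qquad i+1\le\frac{\log(et/t_0)}{\log(1+\varepsilon)}.$$
These inequalities give (1), both for $w_t^2$ and for $\hat\sigma^2/\ell_i$. Consistency of $\hat\sigma$ is Lemma 2(a).

In both (a) and (b), $\hat\sigma$ and $1/\hat\sigma$ are bounded in probability. Consider deterministic indices with $\ell_i\to\infty$ and $k_i\to\infty$. For $v>0$, the function $s\mapsto E\psi(sG-v)$ is continuous and negative. Lemma 2(a) gives convergence of the empirical averages of $\psi(s\,\cdot-v)$, uniformly over $s$ in compact subsets of $(0,\infty)$. So $\Psi_i(v)<0$ with probability tending to one, and similarly $\Psi_i(-v)>0$. Thus $R_i\to0$ in probability.

Let $t$ be the integer part of the claimed bound on $\tau_\mu$, and let $i$ be its update index. Substituting $t$ in (1), with $C'_\varepsilon$ large enough, gives
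$$\hat\sigma/\sqrt{\ell_i}\le\{(1+\varepsilon)^{-1/2}+o_P(1)\}|\mu|.$$
In particular $\ell_i\to\infty$. Also $k_i\to\infty$, because either $i\to\infty$ or $\alpha\to0$.

In (b) the index is deterministic. In (a) it lies within $O_P(1)$ of a deterministic index, so a finite union bound still gives $R_i=o_P(1)$. Every point of $C_t$ lies within $(1+|R_i|)\hat\sigma/\sqrt{\ell_i}$ of $\theta$. This distance is less than $|\mu|$ with probability tending to one. ∎

*Proof of Remark 1.* Suppose the sequences agree after time $T_c$. At most $T_c$ windows differ in any average. Each average of scores therefore changes by at most $2cT_c/N_i$, and each empirical law in Lemma 2(a) changes by at most $T_c/N$ in total variation. So (11) and Lemma 2(a) remain valid, and both proofs apply. ∎

### A.6 A Common Construction for the Lower Bounds

An *episode* is a finitely supported sequence $e=(e_t)_{t\in\mathbb Z}$ with sum zero. Both noises have the form
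$$X_t=\zeta_t+\sum_e\Pi(e)\,e_t.\tag{14}$$
Here the $\zeta_t$ are iid standard normal. The $\Pi(e)$ are independent Poisson variables, independent of $\zeta$, with means $\nu(e)$ that are invariant under time shifts.

Episodes come in layers indexed by $j$. Those in layer $j$ satisfy $|e_t|\le\mu_j\le2^{-j}$, and those covering a given time have total intensity bounded uniformly in $j$. So (14) converges almost surely and in every $L^r$. It defines a centered stationary function of an iid sequence.

**Lemma 3.** *Let $\mathcal T_j$ be disjoint finite sets of episodes with $\sum_j\nu(\mathcal T_j)=\infty$. Suppose $P(\tau(X+e)<\infty)\ge b_j$ for all $e\in\mathcal T_j$. Then $P(\tau(X)<\infty)\ge\liminf_jb_j$.*

*Proof.* Let $N$ be the sum of $\Pi(e)$ over $e\in\mathcal T_J\cup\dots\cup\mathcal T_{J'}$. A size-biased Poisson variable has the law of the original variable plus one. Hence
$$E\big[N\mathbf 1\{\tau(X)<\infty\}\big]=\sum_e\nu(e)P(\tau(X+e)<\infty)\ge EN\inf_{j\ge J}b_j.$$
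As $J'\to\infty$, $N/EN\to1$ in $L^2$. Divide by $EN$, take this limit, and then let $J\to\infty$. ∎

### A.7 Proof of Theorem 3

**Construction.** Put $\mu_j=2^{-j}$ and $\ell_j=4^j$. Choose integers $d_j\ge1$ with $2^{d_j}\ell_j\ge2T(\mu_j)$ and $d_j=o(\log j)$. Set
$$\eta_j=j^{-1/(4d_j)}\to0,\qquad K_j=\lceil j^{1/4}\rceil,\qquad\Lambda_j=K_j\ell_j.$$

Layer $j$ has episodes of types $h=0,\dots,d_j$. An episode of type $h$ starts with a *plateau*, equal to $\mu_j$ for $L_h=2^h\ell_j+1$ steps. It then has a *tail*, equal to $-\mu_jL_h/\Lambda_j$ for $\Lambda_j$ steps. Each starting position has intensity $j^{-1/2}\eta_j^h/\ell_j$.

We use only layers $j\ge j_0$, where $j_0$ is so large that $\eta_j\le1/2$ and $L_{d_j}\le\Lambda_j$. The episodes of layer $j$ that cover a given time then have total intensity at most $\vartheta_j=8j^{-1/4}$.

**The testing inequality.** Let $\mathcal T_j$ consist of the episodes of layer $j$ and type $d_j$ whose plateau covers $[1,\max\{1,T(\mu_j)\}]$. There are at least $\ell_j$ of them, so $\nu(\mathcal T_j)\ge j^{-3/4}$. For $e\in\mathcal T_j$, the sequences $X+e$ and $X+\mu_j$ agree up to time $T(\mu_j)$. Lemma 3 with $b_j=P(\tau(X+\mu_j)\le T(\mu_j))$ gives the inequality in the theorem.

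**Donsker's theorem.** Let $H_n$ be the episode part of $S_n$. An episode contributes to $H_n$ only if it covers time $0$ or time $n$. Its contribution is at most $2^{d_j+1}\min(2^j,n2^{-j})$ in absolute value. For $r=2,4$, the $r$th cumulant of $H_n$ is therefore at most
$$Cn^{r/2}\sum_j\vartheta_j2^{rd_j}\min\big(2^j/\sqrt n,\ \sqrt n/2^j\big)^r=o(n^{r/2}),$$
because $\vartheta_j2^{rd_j}\to0$. Hence $EH_n^2=o(n)$ and $EH_n^4\le Cn^2$.

By stationarity and Kolmogorov's tightness criterion, the rescaled process $H$ is tight and tends to zero. Thus $X$ is a Donsker noise and $\operatorname{Var}(S_n)/n\to1$.

**Mixing: reduction to one layer.** We use the Csáki–Fischer theorem [Bradley, 2005, Theorem 5.1]. For countably many independent pairs of $\sigma$-fields, the maximal correlation between the two joins is the supremum of the maximal correlations of the pairs.

Put $\bar t=\max(t,1-t)$ and
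$$\phi_j(t)=\tfrac14\min(\bar t/\ell_j,\ \ell_j/\bar t)^{1/2}.$$
Then $\sum_j\phi_j(t)\le1$. We may therefore write $\zeta_t$ as $\sum_j\xi_{j,t}$ plus a remainder. All these terms are centered normal, independent across $j$ and $t$, with $\operatorname{Var}\xi_{j,t}=\phi_j(t)$.

Call an episode a *straddler* if it covers both time $0$ and time $1$. Let $V_j$ be $\xi_j$ plus the straddlers of layer $j$. Let $\rho_j$ be the maximal correlation between the restrictions of $V_j$ to $t\le0$ and to $t\ge1$.

Fix $J$ and $n\ge2\Lambda_J$. The layers up to $J$, the other non-straddlers and the Gaussian remainder are each independent between $t\le0$ and $t>n$. Hence $\rho_{\rm mix}(n)\le\sup_{j>J}\rho_j$. It suffices to prove that $\rho_j\to0$.

**Mixing: a covariance formula.** Fix $j$ and drop it from the notation. Superscripts $-$ and $+$ denote restriction to $t\le0$ and $t\ge1$. Only coordinates with $\bar t\le2\Lambda$ matter, since the others are independent noise.

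Define $\|x\|_\phi^2=\sum_tx_t^2/\phi(t)$. For $R\ge1$ we have $\sum_{1\le t\le R\ell}1/\phi(t)\le12R^{3/2}\ell$. This has two consequences.

- A piece of plateau of length at most $\ell$ adjacent to the origin has $\|x\|_\phi^2\le12$.
- The future part of the tail of a straddler has $\|x\|_\phi^2\le C4^dK^{-1/2}$, which tends to zero as $j\to\infty$.

Let $f(V^-)$ and $g(V^+)$ be bounded and centered, with variance one. Give the Poisson straddlers independent uniform arrival times in $[0,1]$, and let $\mathcal H_r$ record the arrivals up to time $r$. For a deterministic vector $x$, set
$$u_r(x)=E[f(V^-+x)-f(V^-)\mid\mathcal H_r],\qquad v_r(x)=E[g(V^++x)-g(V^+)\mid\mathcal H_r].$$
Define $\tilde v_r(x)$ like $v_r(x)$, but conditioning also on $\xi^+$. For processes indexed by straddlers, write
$$\langle A,B\rangle=E\int_0^1\sum_e\nu(e)A_r(e)B_r(e)\,dr,\qquad\|A\|_*^2=\langle A,A\rangle.$$

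The martingale $E[f(V^-)\mid\mathcal H_r]$ jumps by $u_r(e^-)$ when $e$ arrives, and similarly for $g$. The vectors $V^-$ and $V^+$ are independent given $\mathcal H_1$. The covariance formula for Poisson martingales [Last and Penrose, 2011] therefore gives
$$E[f(V^-)g(V^+)]=\langle u(e^-),v(e^+)\rangle,\qquad\|u(e^-)\|_*,\ \|v(e^+)\|_*,\ \|\tilde v(e^+)\|_*\le1.\tag{15}$$
The last bound uses the formula conditionally on $\xi^+$.

Let $D_x$ be the likelihood ratio for shifting the Gaussian noise by $x$. Its variance is $\chi(x)^2=e^{\|x\|_\phi^2}-1$. Since $u_r(x)=E[f(V^-)(D_x-1)\mid\mathcal H_r]$, and likewise for $v_r$, Cauchy–Schwarz gives
$$Eu_r(x)^2\le\chi(x)^2,\qquad Ev_r(x)^2\le\chi(x)^2.\tag{16}$$

**Mixing: removing the tails.** Write $e^+=e^\circ-x$, where $e^\circ$ is the future part of the plateau and $-x$ is the future part of the tail. Shifting the Gaussian noise by $x$ gives
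$$v_r(e^\circ)-v_r(e^+)=E[\tilde v_r(e^+)(D_x-1)\mid\mathcal H_r]+v_r(x).$$
Here $\chi(x)\to0$ uniformly over straddlers as $j\to\infty$. By (15) and (16), $\|v(e^\circ)-v(e^+)\|_*\to0$, uniformly in $f$ and $g$. In particular, $\|v(e^\circ)\|_*\le2$ for large $j$. It remains to bound $\langle u(e^-),v(e^\circ)\rangle$.

**Mixing: the plateaus.** Episodes with $e^\circ=0$ contribute nothing. In every other straddler, the plateau has $s\ge1$ steps in the past and $s'\ge1$ steps in the future, with $s+s'=L_h$. The vector $e^-$ depends only on $s$, and $e^\circ$ depends only on $s'$.

By (16) and Cauchy–Schwarz, the episodes with $\min(s,s')\le\ell$ contribute at most $3e^6\sqrt\vartheta$.

Now suppose $\ell<s'\le s$. Then $h\ge1$ and $s'\le2^{h-1}\ell<L_{h-1}$. So there is a straddler of type $h-1$ with the same $s'$, and hence the same $e^\circ$. Its intensity is larger by the factor $1/\eta$, and this correspondence is injective. The restriction of $v(e^\circ)$ to these episodes therefore has norm at most $\sqrt\eta\,\|v(e^\circ)\|_*$. They contribute at most $2\sqrt\eta$.

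The episodes with $\ell<s<s'$ also contribute at most $2\sqrt\eta$, by the same argument applied to $u$. Bounded functions are dense in $L^2$, so
$$\rho_j\le3e^6\sqrt{\vartheta_j}+4\sqrt{\eta_j}+o(1)\to0.\qquad\blacksquare$$

### A.8 Proof of Theorem 4

**Construction.** We again use (14). An episode of layer $j$ is a square wave of total length $\Lambda_j$. It alternates between $\mu_j$ and $-\mu_j$ every $2N_j$ steps, starting with $\mu_j$. Each starting position has intensity $1/(j\Lambda_j)$.

Let $X^{<j}$ be $\zeta$ plus the layers below $j$. Starting from $\Lambda_0=1$, choose the parameters in the following order.

1. Put $\mu_j=2^{-j}/\Lambda_{j-1}$.
2. Choose $N_j$ such that $P(\tau_m(X^{<j}+\mu_j)\le N_j)\ge1-1/j$ for all $m\le j$.
3. Choose a multiple $\Lambda_j$ of $4N_j$ with $\Lambda_j\ge2\Lambda_{j-1}$ and $2\mu_jN_j\le2^{-j}\sqrt{\Lambda_j}$.

Step 2 is possible because $X^{<j}$ is finitely dependent and, by (18) below, a Donsker noise.

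On the time interval $[1,\Lambda_j]$, layer $j$ vanishes with probability at least $1-2/j$. On the same interval, the layers above $j$ have expected total absolute value at most
$$\Lambda_j\sum_{i>j}\mu_i\le2^{-j}.\tag{17}$$

**Donsker's theorem.** Let $H^i_t$ be the partial sums of layer $i$, and let $n\ge\Lambda_i$. The partial sums of a single episode lie in $[0,2^{-i}\sqrt{\Lambda_i}]$.

Cover the starting positions relevant to $[0,n]$ by $O(n/\Lambda_i)$ blocks of length $\Lambda_i$. The number of episodes starting in a block is Poisson with mean at most one. The episodes covering any one time start in two adjacent blocks. Bounding the largest block count by fourth moments gives
$$E\max_{t\le n}|H^i_t|/\sqrt n\le C2^{-i}(\Lambda_i/n)^{1/4}.\tag{18}$$

Now let $\Lambda_{j-1}\le n<\Lambda_j$. The sum of (18) over $i<j$ tends to zero as $n\to\infty$, by dominated convergence. Layer $j$ vanishes on $[1,n]$ with probability tending to one, and (17) controls the higher layers. The episode part of the partial-sum process is therefore uniformly $o_P(\sqrt n)$. So $X$ is a Donsker noise.

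**Every test rejects.** Let $\mathcal T_j$ consist of the episodes of layer $j$ that equal $\mu_j$ throughout $[1,N_j]$. There are at least $\Lambda_j/4$ of them, so $\nu(\mathcal T_j)\ge1/(4j)$.

Fix $e\in\mathcal T_j$. On $[1,N_j]$, the sequence $X+e$ equals $X^{<j}+\mu_j$ plus the layers from $j$ on. Shifting a standard normal vector by $x$ changes its law by at most $\|x\|_1$ in total variation. By (17), the laws of $X+e$ and $X^{<j}+\mu_j$ on this interval are therefore within $2/j+2^{-j}$ of each other. For $j\ge m$,
$$P(\tau_m(X+e)<\infty)\ge1-3/j-2^{-j}.$$
Lemma 3 gives $P(\tau_m(X)<\infty)=1$ for every $m$. ∎
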